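# COORDINATION FOR SEMANTIC COVERAGE: BATCH SIZE SETS THE COST OF LEARNING AN ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system that finishes $k$ of $M$ attempts wastes work when several of them supply the same finding. Suppose that each attempt's selection probability is prescribed, and that the attempts supplying each finding are consecutive in a hidden circular order. Systematic sampling along that order is then optimal. The known guarantee for learning an order from $n$ independent, complete contributor observations is coverage regret $O(M/n)$. We show that the pool size can be replaced by $r=\min\{k,M-k\}$. Every order consistent with the observations has expected regret at most $\min\{2k,4(M-k)\}/(n+1)$, and the worst-case regret of the best learner is $\Theta(\min\{1,r/n\})$ for all $2\le k\le M-2$. Requiring one sample to serve all selection probabilities at once multiplies $r/n$ by $\log(e+\min\{M,n\}/r)$, and this factor is necessary. Finally, we allow a fraction $\eta$ of the findings to violate the best order. A polynomial-time learner then has expected regret $O(\eta+r/n)$ at any fixed selection probabilities. Neither term can be reduced by more than a constant factor in a guarantee that covers arbitrarily large pools.

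## 1 INTRODUCTION

Test-time search can start many more attempts than it can afford to finish. The finished batch is worth the distinct findings it supplies, so it matters which attempts are finished together. Anonymous (2026) studies this decision through *semantic coverage*. Theorem 1 of that paper shows that a circular order of the attempts suffices for optimal coordination when every finding's contributors are consecutive. It also bounds the expected regret of a learned order by $(2M-6)/(n+1)$, for $M\ge4$ attempts and $n$ observations.

This bound grows with the pool even when the batch stays small. The accompanying lower bound selects two fifths of the pool, so it does not explain what happens when four attempts are chosen from a thousand. We ask: **how many observations does a batch of a given size need, how many more does it take to reuse the order, and what can be learned when no order fits?** Sec. 3 answers each question up to absolute constants in the worst case. All results assume independent observations of complete contributor sets.

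**Paying only for the batch.** With a common circular order and fixed selection probabilities, the optimal regret is $\Theta(\min\{1,r/n\})$, where $r$ counts the attempts selected or the attempts left out, whichever are fewer. Any consistent order attains this rate. The reason is that an order can split an unseen contributor set while losing very little coverage on it.

**Knowing the price of reuse.** Selection probabilities chosen after the data arrive can concentrate on the parts of the pool that were least observed. In the same model, protection against every such choice costs a logarithmic factor. We determine that factor for every pool size, batch size, and sample size.

**Learning when no order fits.** A few exceptional findings can leave no consistent order. For an arbitrary distribution of contributor sets, we bound every order's regret by the best order's violation probability, its own training violations, and a term of order $r/n$. This yields a polynomial-time learning rule, which the earlier analysis leaves open (Anonymous, 2026, App. B.5).

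## 2 COVERAGE AND THE COST OF AN UNSEEN SET

### 2.1 What a selection rule can cover

Suppose twelve analyses are available, two will be finished, and each must be chosen with probability $1/6$. A finding supplied by analyses $1,\dots,6$ can be obtained with certainty: place those six side by side on a circle of twelve and finish a random opposite pair.

In general, let $E=\{1,\dots,M\}$ be the available *actions*. A random finding has a *contributor set* $B\subseteq E$ with unknown distribution $P$. Selection probabilities belong to
$$\mathcal X_k=\Big\{x\in[0,1]^M:\ \sum_i x_i=k\Big\},\qquad x(B)=\sum_{i\in B}x_i .$$
A *rule* $Q$ for $x$ is a distribution over $k$-element batches $S$ with $\Pr(i\in S)=x_i$. Its coverage is $\Pr(S\cap B\ne\varnothing)$, with $S$ and $B$ independent. Its *regret* is the best coverage among all rules for $x$ minus its own. We normalize the total value of findings to one; total value $W$ multiplies every bound by $W$.

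No rule hits $B$ with probability above $\min\{1,x(B)\}$. Define the *deficit*
$$\ell_Q(B)=\min\{1,x(B)\}-\Pr_{S\sim Q}(S\cap B\neq\varnothing)\in[0,1]. \tag{1}$$
Regret is at most $\mathbb E_B\,\ell_Q(B)$. All deficits vanish when $k\le1$ or $k\ge M-1$, so **throughout, $2\le k\le M-2$, $r=\min\{k,M-k\}$, and $n\ge1$**.

An *arc* of a circular order $\sigma$ is a consecutive set, possibly $\varnothing$ or $E$. The systematic sampler $Q_{\sigma,x}$ (Madow, 1949) lays half-open segments of lengths $x_i$, in order $\sigma$, around a circle of circumference $k$. It draws a uniform *phase* $u\in[0,1)$ and selects the actions containing $u,u+1,\dots,u+k-1$. An arc $A$ receives $\lfloor x(A)\rfloor$ or $\lceil x(A)\rceil$ of these points, with mean $x(A)$. It therefore has zero deficit.

We say that $P$ has a *common order* if some order makes $B$ an arc with probability one. Its sampler is then optimal, and every rule's regret equals $\mathbb E_B\,\ell_Q(B)$. This is the optimality statement of Anonymous (2026). We write $\mathrm{Reg}(\sigma,x)$ for the regret of $Q_{\sigma,x}$.

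A *learner* receives independent draws $B_1,\dots,B_n$ from $P$ and returns a rule for $x$. It may randomize and need not use an order. An order is *consistent* if every observation is one of its arcs.

### 2.2 What one observation guarantees about another

Return to the twelve analyses. Suppose we have observed $A=\{1,\dots,6\}$ and next meet $B=\{2,\dots,7\}$. A consistent order may split $B$. However, its sampler always hits $A$ and selects analysis 1 only one time in six. The deficit on $B$ is at most $1/6$, whereas an analysis that counts split sets would charge a full unit.

Call a set *light* if $x(B)\le1$ and *heavy* otherwise. For any rule, the probability of hitting $B$ is at least that of hitting $A$ minus $x(A\setminus B)$. If $\ell_Q(A)=0$, it follows that
$$\boxed{\ \ell_Q(B)\le\begin{cases}x(B\setminus A)&\text{if $A$ and $B$ are both light,}\\ x(A\setminus B)&\text{if $A$ and $B$ are both heavy.}\end{cases}\ } \tag{2}$$
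An observed light set thus protects the sets nearly inside it, and an observed heavy set protects the sets that nearly contain it. Selecting any member hits a set, so we also have
$$\ell_Q(B)\le1-x_i\qquad\text{for every }i\in B. \tag{3}$$

## 3 WHAT THE OBSERVATIONS BUY

### 3.1 Learning for one batch

How far does this protection extend after $n$ observations? For fixed selection probabilities, it gives a bound that does not grow with the pool.

**Theorem 1 (learning at the scale of the batch).** Suppose $P$ has a common order, and fix $x\in\mathcal X_k$. With the maximum taken over all consistent orders,
$$\boxed{\ \mathbb E\max_{\sigma}\mathrm{Reg}(\sigma,x)\le\frac{\min\{2k,\ 4(M-k)\}}{n+1}.\ } \tag{4}$$
For $0<\delta<1$, with probability at least $1-\delta$, the same maximum is at most $[8r+6\log(2/\delta)]/n$.

Conversely, for every $M$, $k$, and $n$ there is an $x\in\mathcal X_k$ for which every learner has expected regret at least $\frac1{72}\min\{1,r/n\}$ on some $P$ with a common order.

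The proof uses the unknown optimal sampler to measure the learner's loss. At each phase, its $k$ selected actions divide the relevant arcs into $2k$ families. We rank the arcs within each family by how far they extend to the left. Eq. (2) implies that an arc's deficit is at most the fraction of phases at which it sets a record in its family. After $n$ observations, each family produces a new record with probability at most $1/(n+1)$. A second ranking, combined with Eq. (3), handles batches containing most of the pool. App. A proves Eq. (4), App. B.2 the confidence bound, and App. C.1 the converse.

The numerator in Eq. (4) never exceeds $4M/3$, so it is at most $2M-6$ for every batch size once $M\ge9$. The earlier lower bound concerns $r=2M/5$ and agrees with our rate. Our lower bound also holds for equal probabilities $x_i=k/M$ whenever $2k$ divides $M$.

### 3.2 What does it cost to reuse the order?

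Thm. 1 fixes $x$ before the observations arrive. A system may instead choose $x$ from the same data, or run many allocations from one learned order. It then needs a guarantee for all $x$ together. Put
$$\Lambda=\log\Big(e+\frac{\min\{M,n\}}{r}\Big).$$

**Theorem 2 (the price of simultaneous reuse).** Suppose $P$ has a common order. There is an absolute constant $C$ such that, for $0<\delta<1$, with probability at least $1-\delta$,
$$\boxed{\ \mathrm{Reg}(\sigma,x)\le C\,\frac{r\Lambda+\log(2/\delta)}{n}\ } \tag{5}$$
for all consistent orders $\sigma$, all $k$, and all $x\in\mathcal X_k$ simultaneously. In particular, for each $k$, the expected supremum over consistent $\sigma$ and $x\in\mathcal X_k$ is $O(\min\{1,r\Lambda/n\})$.

Conversely, fix any $M$, $k$, and $n$, and any learner that returns a rule for each $x\in\mathcal X_k$. On some $P$ with a common order, the expected supremum of its regret over $x\in\mathcal X_k$ is $\Omega(\min\{1,r\Lambda/n\})$, with an absolute constant.

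Since $r\Lambda\le r+M/e\le M$, Eq. (5) implies the earlier simultaneous bound of order $[M+\log(1/\delta)]/n$. Its leading term is of smaller order whenever $r=o(M)$. For a fixed batch size, it gives $O(\log(n+1)/n)$ however large the pool becomes.

The logarithm has the same source as in coupon collection. Among many groups of actions, some remain unobserved although their findings have probability of order $\Lambda/n$. A later choice of $x$ can spend the batch on those groups. Apps. B.3 and B.4 prove the upper bound, and App. C.2 gives this construction.

### 3.3 What if no order fits the observations?

Now let $P$ be arbitrary. Define the best violation probability and an order's training violation rate by
$$\eta=\min_\sigma\Pr(B\text{ is not an arc of }\sigma),\qquad \widehat\epsilon(\sigma)=\frac1n\,\big|\{t:B_t\text{ is not an arc of }\sigma\}\big|.$$
Regret is still measured against the best of all rules for $x$, including rules that use no order.

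**Theorem 3 (learning an imperfect order).** For any $P$, fixed $x\in\mathcal X_k$, and $0<\delta<1$, with probability at least $1-\delta$, every order $\sigma$ satisfies
$$\boxed{\ \mathrm{Reg}(\sigma,x)\le\eta+4\widehat\epsilon(\sigma)+\frac{8r+6\log(2/\delta)}{n}.\ } \tag{6}$$
With its last term replaced by the right side of Eq. (5), this holds for all $\sigma$, $k$, and $x$ simultaneously. An algorithm that runs in time polynomial in $M$ and $n$, and is given neither $x$ nor $\eta$, returns an order $\widehat\sigma$ with
$$\mathbb E\,\mathrm{Reg}(\widehat\sigma,x)\le33\eta+10r/n\qquad\text{for each }x\in\mathcal X_k. \tag{7}$$

Conversely, if $M\ge4^{n+1}+k$ and $0\le\eta_0\le1$, there is an $x\in\mathcal X_k$ for which every learner has expected regret at least $\eta_0/12$ on some $P$ with $\eta\le\eta_0$.

Together with Thm. 1, this identifies the best guarantee that is independent of pool size when $\eta\le\eta_0$. It is $\Theta(\min\{1,\eta_0+k/n\})$, and it is attainable in polynomial time. The algorithm approximately minimizes $\widehat\epsilon$ using the interval-deletion approximation of Cao (2016). An exact minimizer improves the coefficient 33 to 5. Apps. B.2–B.5 prove the upper bounds, and App. C.3 proves the converse.

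## 4 CONSEQUENCES FOR OBSERVATION BUDGETS

Tab. 1 evaluates the expected-regret guarantees at a target of $0.01$. The entries are computed from the bounds; we report no experiments.

**Table 1: Values of $n+1$ that guarantee expected regret at most $0.01$,** given a common order and fixed selection probabilities.

| Pool $M$ | Batch $k$ | Anonymous (2026) | Thm. 1 |
|---:|---:|---:|---:|
| 16 | 4 | 2,600 | 800 |
| 1,000 | 4 | 199,400 | 800 |
| 1,000 | 400 | 199,400 | 80,000 |
| 1,000 | 996 | 199,400 | 1,600 |

The saving is in the number of observations. Each observation still identifies all contributors to a finding, and its price may grow with the pool.

## 5 RELATED WORK

The closest result is Theorem 1 of Anonymous (2026), from which we take the model and the optimality of systematic sampling. Its proof counts how often an observation can shrink the family of consistent orders, using PC trees (Hsu & McConnell, 2003) and version-space bounds (Hanneke, 2016). We instead bound the coverage lost on each ambiguous set. Our first two lower bounds adapt that paper's idea of hiding a rare pair in each of many small blocks.

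Leave-one-out symmetry is classical in learning theory (Haussler et al., 1994), as is closing observed sets under intersection (Helmbold et al., 1990; Auer & Ortner, 2007). Thm. 2 uses a standard relative deviation inequality (Anthony & Shawe-Taylor, 1993; Cortes et al., 2019). The step added here is the reduction from coverage deficits to $O(k)$ ranked families at a random phase.

Kehne (2026) studies choosing $k$ sets for maximum coverage from sampled elements. Without overlap structure or prescribed probabilities, additive error $\varepsilon$ takes order $k\log M/\varepsilon^2$ samples when $M\ge k^{1+\Omega(1)}$. Circular seriation aims to recover the order itself (Armstrong et al., 2021), which our guarantees do not require. Our algorithm combines Cao's approximation with the connection between consecutive-ones row deletion and interval deletion developed by Narayanaswamy & Subashini (2013). We claim no new graph algorithm.

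## 6 DISCUSSION AND CONCLUSION

In the circular overlap model, the worst-case number of observations needed for coordination is set by the batch or its complement. Simultaneous reuse adds a logarithm, and violations of the model add a term proportional to their probability. These rates are tight up to constants in the senses stated in Sec. 3. We have not determined the sharp constants or the best rate for each individual $x$, and the lower bound in $\eta$ uses an exponentially large pool. Learning from partial contributor sets, such as those suggested by text previews, remains open.

## APPENDICES

App. A bounds deficits by records and proves the expected bound of Thm. 1. App. B proves the remaining upper bounds. App. C gives the three lower constructions.

## A FROM DEFICITS TO RECORDS

In Apps. A and B, $\sigma^*$ is a fixed order attaining $\eta$. It is a common order when $\eta=0$. The words *arc*, *left*, and *right* refer to $\sigma^*$ unless another order is named, with right meaning clockwise. A *cut* is one of the $M$ places between consecutive actions. Every arc other than $\varnothing$ and $E$ runs from its left cut to its right cut.

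Let $\sigma$ be any order, write $\ell=\ell_{Q_{\sigma,x}}$, and let $\mathcal K$ contain the sets that are arcs of both $\sigma$ and $\sigma^*$. Every member of $\mathcal K$ has zero deficit.

A *ranked family* is a collection of sets, each with a real rank. A member is a *record* if its rank strictly exceeds that of every member of $\mathcal K$ in the family. No member of $\mathcal K$ is a record. The families constructed below do not depend on $\sigma$ or the observations.

### A.1 Records at a random phase

Run the sampler for $\sigma^*$ at phase $u$. Let $S_u^*=\{s_0,\dots,s_{k-1}\}$ be its batch in clockwise order, with indices modulo $k$. Define
$$F_j=\{\text{arcs }B:\ s_j\in B,\ s_{j+1}\notin B\}.$$
If $B\in F_j$, then $s_j$ is the last selected action in $B$. The families $F_j$ are therefore disjoint.

For $B\in F_j$, let $\alpha(B)$ and $\beta(B)$ count its members to the left and right of $s_j$. Inclusion within $F_j$ is the coordinatewise order on $(\alpha,\beta)$. Split $F_j$ into its light members, ranked by $\alpha$, and its heavy members, ranked by $-\alpha$. This gives $2k$ disjoint ranked families at each phase.

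**Lemma A1.** Let $u$ be uniform and let $S\sim Q_{\sigma,x}$ be independent of it. Every arc $B$ satisfies
$$\ell(B)\le\Pr_u\{B\text{ is a record at phase }u\}, \tag{A1}$$
$$\begin{aligned}\ell(B)\le{}&\Pr_u\{B\text{ is a record at phase }u,\ |B\cap S_u^*|=1\}\\&+\Pr_{u,S}\{|B\cap S_u^*|\ge2,\ B\cap S=\varnothing\}.\end{aligned} \tag{A2}$$

*Proof.* Assume $\ell(B)>0$. In the layout for $\sigma^*$, let $B$ occupy $[z,z+b)$, where $b=x(B)$.

Suppose first that $B$ is light, so $\ell(B)\le b\le1$. For $t\in(b-\ell(B),b)$, consider the phase placing a point at $z+t$. This is the only point in $B$. If it selects $s_j$, then $B\in F_j$.

If $B$ were not a record, some light $A\in\mathcal K\cap F_j$ would have $\alpha(A)\ge\alpha(B)$. This $A$ contains every member of $B$ up to and including $s_j$. Hence $x(B\setminus A)\le b-t<\ell(B)$, contradicting Eq. (2). The values of $t$ give a set of phases of measure $\ell(B)$, which proves both inequalities for light arcs.

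Now let $B$ be heavy. Applying Eq. (2) with $A=E$ gives $\ell(B)\le\min\{1,k-b\}$. For $t\in(0,\ell(B))$, consider the phase placing a point at $z+b+t$. This point lies outside $B$; call its action $s_{j+1}$. The preceding point $z+b+t-1$ lies inside $B$, so $B\in F_j$.

If $B$ were not a record, some heavy $A\in\mathcal K\cap F_j$ would have $\alpha(A)\le\alpha(B)$. All actions of $A\setminus B$ then lie after $B$ and before $s_{j+1}$. Hence $x(A\setminus B)\le t<\ell(B)$, again contradicting Eq. (2). This proves Eq. (A1).

It remains to prove Eq. (A2) for heavy $B$, where $\Pr(B\cap S=\varnothing)=\ell(B)$. If $b\ge2$, every phase places at least two points in $B$, and the second term equals $\ell(B)$. Otherwise write $b=1+\gamma$ with $0<\gamma<1$. Two points fall in $B$ with probability $\gamma$, so the second term equals $\gamma\ell(B)$. Among the record phases just constructed, those with $t<1-\gamma$ place only the point $z+\gamma+t$ in $B$. The first term is thus at least $\min\{\ell(B),1-\gamma\}\ge(1-\gamma)\ell(B)$. □

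### A.2 Records at a cut

Large batches need a different ranking. Fix an action $o$. For an arc $B\notin\{\varnothing,E\}$, let $I(B)$ be whichever of $B$ and $E\setminus B$ omits $o$, following Tucker (1971). For each cut $c$, let $G_c^L$ contain the arcs for which $I(B)$ has left cut $c$. Define $G_c^R$ using right cuts. Rank both families by $|I(B)|$. For each direction, the $M$ families are disjoint and do not depend on $x$.

Let $w_c$ be the larger value of $1-x_i$ over the two actions adjacent to $c$. Then $0\le w_c\le1$ and $\sum_cw_c\le2(M-k)$.

**Lemma A2.** Every arc $B$ satisfies
$$\ell(B)\le\sum_cw_c\big[\mathbf 1\{B\text{ is a record in }G_c^L\}+\mathbf 1\{B\text{ is a record in }G_c^R\}\big]. \tag{A3}$$

*Proof.* Assume $B\notin\{\varnothing,E\}$. If $B$ is a record at a cut $c$, one of the actions adjacent to $c$ belongs to $B$. Eq. (3) then gives $\ell(B)\le w_c$.

Otherwise there are $A,A'\in\mathcal K$ such that $I(A)$ shares the left cut of $I(B)$, $I(A')$ shares its right cut, and both are at least as long as $I(B)$. Thus $I(B)=I(A)\cap I(A')$. Both sets on the right are arcs of $\sigma$ omitting $o$, so their intersection is an arc of $\sigma$. So is its complement. Hence $B\in\mathcal K$ and $\ell(B)=0$. □

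### A.3 The expected bound

Suppose $\eta=0$ and $\sigma$ is consistent. Then every observation belongs to $\mathcal K$. A record must therefore strictly outrank all observed members of its family, a condition that does not involve $\sigma$.

Fix one ranked family and draw a fresh $B_{n+1}\sim P$. At most one of $B_1,\dots,B_{n+1}$ can belong to the family and strictly outrank all the others that belong to it. By exchangeability, $B_{n+1}$ does so with probability at most $1/(n+1)$.

Summing over the $2k$ families and averaging over $u$ in Eq. (A1) gives $\mathbb E\max_\sigma\mathrm{Reg}(\sigma,x)\le2k/(n+1)$. Using Eq. (A3) instead gives $2\sum_cw_c/(n+1)\le4(M-k)/(n+1)$. This proves Eq. (4).

## B CONTROLLING EVERY ORDER AT ONCE

We prove the upper bounds of Thm. 3. Setting $\eta=0$ and $\widehat\epsilon(\sigma)=0$ then gives the confidence bounds in Thms. 1 and 2.

Let $P_n$ be the empirical distribution. Sets that are not arcs of $\sigma^*$ contribute at most $\eta$ to the expected deficit. An observed arc outside $\mathcal K$ is split by $\sigma$, so
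$$P_n(R)\le\widehat\epsilon(\sigma)\quad\text{for every collection $R$ of arcs disjoint from }\mathcal K. \tag{B1}$$

### B.1 Deviations in disjoint ranked families

A *top set* of a ranked family $G$ consists of its members with rank at least some threshold, and may be empty. The records in $G$ form a top set. Define
$$D(G)=n\max_{T\text{ a top set of }G}[P(T)-2P_n(T)]\ge0.$$

**Lemma B1.** Let $G_1,\dots,G_q$ be fixed, disjoint ranked families, and let $Y$ be exponential with rate $3/4$. For nondecreasing functions $\varphi_j:[0,\infty)\to[0,\infty)$,
$$\mathbb E\prod_j\varphi_j(D(G_j))\le2\prod_j\mathbb E\,\varphi_j(\min\{Y,nP(G_j)\}). \tag{B2}$$
In particular, for weights $w_j\in[0,1]$,
$$\mathbb E\exp\Big\{\tfrac38\sum_jw_jD(G_j)\Big\}\le2\cdot2^{\sum_jw_j}. \tag{B3}$$

*Proof.* Extend the sample to an infinite independent sequence, and let $K$ be an independent Poisson variable with mean $n$. Let $N(T)$ count the first $K$ observations that fall in $T$. Put $\widetilde D_j=\max_T[nP(T)-2N(T)]$, over top sets of $G_j$.

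When $K\le n$, we have $\widetilde D_j\ge D(G_j)$ for all $j$. This event is independent of the sequence and has probability at least $1/2$, because $n$ is a median of $K$. Poisson counts in disjoint families are independent. The left side of Eq. (B2) is therefore at most $2\prod_j\mathbb E\varphi_j(\widetilde D_j)$.

List the top sets of $G_j$ in increasing order, starting with the empty set. Along this list, $\exp\{\frac34[nP(T)-2N(T)]\}$ is a nonnegative supermartingale starting at one. Indeed, an increment of probability $\mu/n$ multiplies it by an independent factor with mean
$$\exp\{\mu(3/4+e^{-3/2}-1)\}\le1.$$
The maximal inequality gives $\Pr(\widetilde D_j\ge y)\le e^{-3y/4}$. Also $\widetilde D_j\le nP(G_j)$, which proves Eq. (B2). Eq. (B3) follows from $\mathbb Ee^{3wY/8}=(1-w/2)^{-1}\le2^w$ for $0\le w\le1$. □

### B.2 Fixed selection probabilities

Suppose $k\le M-k$. At phase $u$, let $Z(u)$ be the sum of $D(G)$ over the $2k$ families of App. A.1. Their record sets are disjoint and avoid $\mathcal K$. By Eq. (B1), their total probability is at most $2\widehat\epsilon(\sigma)+Z(u)/n$. Set $Z=\int_0^1Z(u)\,du$. Eq. (A1) gives
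$$\mathrm{Reg}(\sigma,x)\le\eta+2\widehat\epsilon(\sigma)+Z/n.$$
Jensen's inequality and Eq. (B3) give $\mathbb Ee^{3Z/8}\le2\cdot4^k$.

Suppose instead that $k>M-k$. Put $Z^L=\sum_cw_cD(G_c^L)$, define $Z^R$ likewise, and let $Z=Z^L+Z^R$. Apply Eq. (B1) once for each direction, using $w_c\le1$. Eq. (A3) gives
$$\mathrm{Reg}(\sigma,x)\le\eta+4\widehat\epsilon(\sigma)+Z/n. \tag{B4}$$
By Eq. (B3), both $\mathbb Ee^{3Z^L/8}$ and $\mathbb Ee^{3Z^R/8}$ are at most $2\cdot4^{M-k}$. Cauchy–Schwarz gives the same bound for $\mathbb Ee^{3Z/16}$.

In both cases, Eq. (B4) holds for all $\sigma$ with a single nonnegative variable $Z$ satisfying $\mathbb Ee^{3Z/16}\le2\cdot4^r$. By Markov's inequality, with probability at least $1-\delta$,
$$Z\le\tfrac{16}3[r\log4+\log(2/\delta)]\le8r+6\log(2/\delta).$$
This proves Eq. (6). Jensen's inequality and $r\ge2$ also give
$$\mathbb EZ\le\tfrac{16}3(r\log4+\log2)\le10r. \tag{B5}$$

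### B.3 All selection probabilities: small batches

Fix $k\le M-k$. The division into light and heavy arcs changes with $x$. We remove this dependence by placing the records inside regions from a class that depends only on $k$ and $\sigma^*$.

Any $k$-element set $S^*=\{s_0,\dots,s_{k-1}\}$, listed clockwise, divides the cuts into $k$ *gaps*. An arc meets $S^*$ exactly in $s_j$ when its left cut lies in the gap before $s_j$ and its right cut lies in the gap after $s_j$. Call these arcs *local at $j$*. A *box at $j$* restricts each of the two cuts to an interval within its gap. Equivalently, it restricts $\alpha$ and $\beta$ to intervals. Empty boxes are allowed.

The class $\mathcal R_k$ contains every region obtained by choosing two $k$-element sets $S^*,S$ and taking the union of:

- four boxes at each $j$;
- all arcs that contain at least two members of $S^*$ and no member of $S$.

**Lemma B2.** For every $\sigma$ and $x\in\mathcal X_k$,
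$$\mathbb E_B[\ell(B)\mathbf 1\{B\text{ is an arc}\}]\le\max\{P(R):R\in\mathcal R_k,\ R\cap\mathcal K=\varnothing\}.$$

*Proof.* Fix a phase $u$, set $S^*=S_u^*$, and fix $S$ in the support of $Q_{\sigma,x}$. Let $\mathcal K_j$ contain the members of $\mathcal K$ that are local at $j$. These sets all contain $s_j$ and omit $s_{j+1}$. Deleting $s_{j+1}$ from either circular order makes them intervals with a common point. Thus $\mathcal K_j$ is closed under union and intersection.

*Light records.* Let $a$ be the largest $\alpha$ among light members of $\mathcal K_j$, or $-1$ if there are none. Every light local record has $\alpha>a$. If no member of $\mathcal K_j$ has $\alpha>a$, use the single box $\{\alpha>a\}$.

Otherwise let $A$ be the intersection of all such members. Then $A\in\mathcal K_j$ and $\alpha(A)>a$, so $A$ is heavy. No light arc contains $A$. The light local records therefore lie in
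$$\{a<\alpha<\alpha(A)\}\ \cup\ \{\alpha>a,\ \beta<\beta(A)\}.$$
These two boxes avoid $\mathcal K_j$, since each of its members with $\alpha>a$ contains $A$.

*Heavy records.* Let $a'$ be the smallest $\alpha$ among heavy members of $\mathcal K_j$, or $\infty$ if there are none. Every heavy local record has $\alpha<a'$. If no member of $\mathcal K_j$ has $\alpha<a'$, use that single box.

Otherwise the union $A'$ of all such members belongs to $\mathcal K_j$ and has $\alpha(A')<a'$. It is therefore light and contains no heavy arc. The heavy local records lie in
$$\{\alpha(A')<\alpha<a'\}\ \cup\ \{\alpha<a',\ \beta>\beta(A')\},$$
and these two boxes also avoid $\mathcal K_j$.

Finally, a member of $\mathcal K$ containing two members of $S_u^*$ is heavy. It is an arc of $\sigma$, so $S$ hits it. We have thus covered the two disjoint events in Eq. (A2) by a region $R(u,S)\in\mathcal R_k$ that avoids $\mathcal K$. Averaging over $B$, $u$, and $S$ proves the lemma. □

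**Counting the regions.** Fix a list of $2n$ subsets of $E$. We count the possible patterns of membership in a region. Non-arcs, $\varnothing$, and $E$ belong to no region. Mark the cuts used by the remaining sets. There are $N\le\min\{M,4n\}$ marked cuts, and we may assume $N>0$.

The marked cuts divide $E$ into $N$ segments. The numbers of members of $S^*$ in these segments can be chosen in at most $\binom{N+k-1}{k}\le[e(1+N/k)]^k$ ways, and likewise for $S$. These numbers determine how many members of $S^*$ and $S$ each listed arc contains. They also determine which marked cuts lie in each gap.

Suppose gap $j$ contains $g_j$ marked cuts, so $\sum_jg_j=N$. An interval in this gap selects marked cuts in at most $(g_j+1)^2$ ways. Each gap supplies eight intervals, four for left cuts and four for right cuts. The arithmetic–geometric mean inequality bounds the number of choices by $\prod_j(g_j+1)^{16}\le(1+N/k)^{16k}$. The total number of patterns is at most
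$$\Pi=e^{2k}\big(1+\min\{M,4n\}/k\big)^{18k},\qquad\log\Pi=O(k\Lambda). \tag{B6}$$

We use the following relative deviation inequality (Cortes et al., 2019, Sec. 3). If a class has at most $\Pi$ membership patterns on any $2n$ points, then with probability at least $1-\delta$, all its members satisfy
$$P(R)-P_n(R)\le2\sqrt{P(R)\log(4\Pi/\delta)/n}.$$
Since $2\sqrt{pv}\le p/2+2v$, this implies $P(R)\le2P_n(R)+4\log(4\Pi/\delta)/n$. Combining it with Lem. B2 and Eq. (B1) gives, for all $\sigma$ and $x\in\mathcal X_k$,
$$\mathrm{Reg}(\sigma,x)\le\eta+2\widehat\epsilon(\sigma)+O\Big(\frac{k\Lambda+\log(2/\delta)}n\Big). \tag{B7}$$

### B.4 All selection probabilities: large batches

Now let $r=M-k<k$. In Eq. (B4), only the weights $w_c$ depend on $x$. Put $\tau=4\Lambda/3>1$. For every $x\in\mathcal X_k$,
$$Z^L\le2r\tau+\sum_c\big(D(G_c^L)-\tau\big)_+.$$
Apply Eq. (B2) with $\varphi_c(y)=\exp\{\frac38(y-\tau)_+\}$. A family with $nP(G_c^L)\le\tau$ contributes the factor one. At most $\min\{M,n\}$ families exceed this threshold. Each of them contributes at most
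$$\mathbb E\varphi_c(Y)=1+e^{-3\tau/4}\le1+\frac r{\min\{M,n\}}.$$
The exponential moment is therefore at most $2e^r$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sup_{x\in\mathcal X_k}Z^L\le2r\tau+\tfrac83[r+\log(4/\delta)].$$
The same holds for $Z^R$. Eq. (B4) now gives Eq. (B7) with $r$ in place of $k$ and $4\widehat\epsilon$ in place of $2\widehat\epsilon$.

To cover all batch sizes, use failure probability $\delta2^{-r}$ for each $k$. These probabilities sum to at most $\delta$, and the change adds only $O(r/n)$ to the bound. This proves the simultaneous statements in Thms. 2 and 3. Integrating the tail bound and using $\mathrm{Reg}\le1$ gives the expected bound in Thm. 2.

### B.5 Computing an order

We use two known algorithms. Given a graph, one can find in polynomial time a set of vertices whose deletion leaves an interval graph and whose size is at most eight times the minimum (Cao, 2016). An interval representation of an interval graph can also be found in polynomial time (Booth & Lueker, 1976).

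Fix an action $o$ and complement each observation containing $o$. An observation is an arc of an order exactly when its replacement is an interval of the line obtained by deleting $o$. Discard empty replacements, which fit every order.

Form a graph with one vertex for each remaining observation and $8n+1$ vertices for each singleton $\{i\}$, $i\ne o$. Join two vertices when their sets intersect. Deleting the $n\widehat\epsilon(\sigma^*)$ observations split by $\sigma^*$ leaves an interval graph. Cao's algorithm therefore deletes at most $8n\widehat\epsilon(\sigma^*)\le8n$ vertices. At least one copy of every singleton survives.

Compute an interval representation of the remaining graph and choose one copy of each singleton. Their intervals are disjoint, so they order $E\setminus\{o\}$ from left to right. The interval of a surviving observation meets exactly the chosen intervals of its members. Those members are consequently consecutive. Closing the line with $o$ gives an order $\widehat\sigma$ with $\widehat\epsilon(\widehat\sigma)\le8\widehat\epsilon(\sigma^*)$.

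Since $\mathbb E\widehat\epsilon(\sigma^*)=\eta$, Eqs. (B4) and (B5) give $\mathbb E\,\mathrm{Reg}(\widehat\sigma,x)\le\eta+32\eta+10r/n$. This is Eq. (7). An exact minimizer has $\widehat\epsilon(\widehat\sigma)\le\widehat\epsilon(\sigma^*)$ and hence gives $5\eta+10r/n$.

## C THE MATCHING LOWER CONSTRUCTIONS

Each construction draws $P$ at random. A lower bound on regret averaged over this draw implies the same bound for some fixed $P$. We condition on any private randomness of the learner.

### C.1 Fixed selection probabilities

Take $h$ disjoint blocks of four actions. In each block, independently choose a *hidden pair* uniformly among the three pairs formed by its first three actions. For a parameter $p\le1/h$, let $P$ give probability $p$ to each hidden pair and its remaining probability to a fixed singleton. The pairs are disjoint, so $P$ has a common order.

Call a block *unseen* if its pair is absent from the sample. Conditional on the sample, the pair of an unseen block is still uniform.

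Put $g=\lfloor r/2\rfloor\ge r/3$. To *activate* $g$ blocks, give their $4g$ actions probability $1/2$, give $k-2g$ other actions probability one, and give the rest probability zero. This defines a vector in $\mathcal X_k$ because $2g\le k$ and $2g\le M-k$.

Consider any rule and an active block. Let $H$ count the unselected actions among its first three, so $\mathbb EH=3/2$. The deficit of a candidate pair is the probability that both its members are unselected. The three deficits therefore sum to
$$\mathbb E\binom H2\ge\mathbb EH-1=\frac12. \tag{C1}$$
All deficits are nonnegative. Thus **each active unseen block contributes at least $p/6$ to the conditional expected regret**.

For Thm. 1, take $h=g$, activate every block, and set $p=\min\{1/g,1/(2n)\}$. Each block is unseen with probability $(1-p)^n\ge1/2$. Expected regret is at least
$$\frac{gp}{12}=\frac1{12}\min\Big\{1,\frac g{2n}\Big\}\ge\frac1{72}\min\Big\{1,\frac rn\Big\}.$$

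If $2k$ divides $M$ and $x_i=k/M$, divide the actions into $2k$ bundles of total probability $1/2$ each. Use bundles in place of actions within the blocks. Each bundle is missed with probability at least $1/2$, so Eq. (C1) holds as a lower bound and the same conclusion follows.

### C.2 Selection probabilities chosen afterward

Put $\rho=\min\{M,n\}/r$. If $\rho<4$, then $\Lambda<2$, and App. C.1 already gives the required order of regret. Otherwise set
$$t=\lfloor\sqrt\rho\rfloor\ge2,\qquad h=gt,\qquad p=\frac{\log t}{2n}.$$
The construction is feasible because
$$4h\le2rt\le rt^2\le M,\qquad hp\le\frac{rt^2}{4n}\le\frac14.$$

Let $U$ count the unseen blocks. Since $p\le1/2$,
$$\mu=\mathbb EU=h(1-p)^n\ge he^{-2np}=g\ge1.$$
Two given blocks are both unseen with probability $(1-2p)^n\le(1-p)^{2n}$. Hence $\mathbb EU^2\le\mu+\mu^2\le2\mu^2$. The Paley–Zygmund inequality gives $\Pr(U\ge\mu/2)\ge1/8$, so $\mathbb E\min\{g,U\}\ge g/16$.

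Activate $g$ blocks by a fixed procedure that takes as many unseen blocks as possible. The resulting $x$ depends only on the sample, so the hidden pairs of unseen blocks remain conditionally uniform. The expected regret of the learner's rule for this $x$ is at least
$$\frac p6\cdot\frac g{16}=\frac{g\log t}{192n}.$$
Finally, $e+\rho\le e+(t+1)^2\le t^4$, so $\Lambda\le4\log t$. The bound is at least $r\Lambda/(2304n)$, which completes Thm. 2.

### C.3 Violations of the order

Let $d=2n+2$. Give $2^d$ *cube actions* probability $2^{1-d}$ each, give $k-2$ other actions probability one, and give the rest probability zero. This is possible when $M\ge4^{n+1}+k$. Every rule for this $x$ selects exactly two cube actions.

Label the cube actions by a uniformly random bijection with $\{0,1\}^d$. Let $A_j$ contain those whose $j$th bit is one, so $x(A_j)=1$. Let $P$ give probability $\eta_0/d$ to each $A_j$ and its remaining probability to a fixed singleton. Then $\eta\le\eta_0$.

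Selecting a uniformly random pair of complementary labels respects $x$ and hits every $A_j$. This rule has zero deficit on the support of $P$. Every other rule's regret therefore equals its expected deficit.

Reveal to the learner the index $j$ of each observed $A_j$, which can only help it. At most $n$ indices are observed. Their bits divide the cube actions into cells of a common size $z\ge4$. For an unobserved index $j$, conditional on this information, $A_j$ is a uniformly random half of each cell, independently across cells.

Two actions in different cells both miss $A_j$ with probability $1/4$. Two actions in the same cell both miss it with probability
$$\frac{z-2}{4(z-1)}\ge\frac16.$$
Each unobserved $A_j$ thus has conditional expected deficit at least $1/6$ under the learner's rule. More than half of the indices are unobserved, so expected regret is at least $\eta_0/12$. This completes Thm. 3.
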